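\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Near-Optimal Distributed Mean Estimation with Side Information for Arbitrary Pairwise Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the mean of $n$ vectors in $\R^d$ from $r$ bits per client, given bounds on the distances between the vectors and on their distances to the server's side information. The bound of Liang and Wu for this model gains only a constant factor from the pairwise distances. We determine the minimax mean squared error for every collection of distance bounds and every $r\ge 6$, up to an absolute constant factor in $r$ and a factor $O(\log^2(2+d/r))$ in the error. The second factor is also constant if $r=\Omega(d)$ or if the distances have bounded doubling dimension. The answer is an explicit function of a cluster tree of the clients, and it is attained by a one-round protocol with polynomial-time encoding and decoding. The improvement over the previous bound can be exponential in $nr/d$.
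\end{abstract}

\section{Introduction}
Distributed training repeatedly averages high-dimensional vectors held by many clients, and the number of bits a client can upload limits the accuracy of each average \cite{SYKM}. Two kinds of redundancy can reduce this cost. The server may hold an approximation of each vector, and the vectors may be close to one another.

The first kind is exploited by the lattice quantizers of Davies \emph{et al.} \cite{DGMAA} and the Wyner--Ziv estimators of Mayekar, Suresh and Tyagi \cite{MST}. The second has mostly been measured by one global dissimilarity parameter \cite{JMGKJ,SSRY,MJT,VM}. Suppose the vectors have norm at most $\Delta$ and mutual distances at most $\delta$. With $O(d)$ bits per client, correlated quantization \cite{SSRY} has mean squared error (MSE) $O(\delta\Delta/n+\Delta^2/n^2)$. Vardhan and Mazumdar \cite{VM} give different refinement levels to different clients. Their bound is $\Delta^2e^{-\Omega(nr/d)}$ plus a dissimilarity term that does not decay with $n$. Neither of these two schemes needs to know $\delta$.

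Liang and Wu \cite{LW} combined the two kinds of redundancy, with a known distance bound for each pair of clients. Their server decodes the vectors along chains. However close the clients are, their bound remains above $631/632$ times that of \cite{MST}, which ignores the pairwise distances. We know of no converse for general pairwise distances.

In this paper we find how much these distances can help. When $r\ll d$, one message says little about one vector, so a chain passes on little information. About $d/r$ nearby clients, however, can together reduce the server's uncertainty about all vectors near them by a constant factor. We assign such teams to locations and scales, and show that where the assignment runs out of clients, every protocol must make an error.

Our contributions are the following: 1) we give a protocol for arbitrary distance bounds and bound its MSE by an explicit quantity $\Psi$; 2) we prove a lower bound in terms of the same $\Psi$ for all one-round protocols, with a gap that does not grow with $n$ or with the ratios of the distances; 3) we evaluate the bounds for equidistant clients and for clients on a grid.

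\section{Problem Setting}
We use the model of \cite{LW}. Client $i\in[n]$ holds $x_i\in\R^d$, and the server holds $y_1,\dots,y_n\in\R^d$. The input is \emph{admissible} if
\begin{equation}\label{adm}
\|x_i-y_i\|\le\Delta_i,\qquad \|x_i-x_j\|\le\Delta_{ij}\qquad(i\ne j),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The numbers $\Delta_i\in[0,\infty)$ and $\Delta_{ij}=\Delta_{ji}\in[0,\infty]$ are known to all parties.

In an $r$-bit simultaneous message passing protocol, Client $i$ sends $M_i\in\{0,1\}^r$, computed from $x_i$ and shared randomness. From the messages, the $y_i$ and the shared randomness, the server computes an estimate $\hat{\bar x}$ of $\bar x=\frac1n\sum_ix_i$. The minimax MSE is
\[
\cE^*(r)=\inf_{\text{protocols}}\ \sup_{\text{admissible inputs}}\E\|\hat{\bar x}-\bar x\|^2 .
\]
The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

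Form the complete graph on $V=\{0\}\cup[n]$, where $0$ stands for the server. Give edge $0i$ length $\Delta_i$ and edge $ij$ length $\Delta_{ij}$. Let $\rho$ be the shortest-path distance, $R_i=\rho(0,i)\le\Delta_i$, and $B(i,s)=\{j\in V:\rho(i,j)\le s\}$. We use three facts.
\begin{itemize}
\item[(F1)] The server knows a vector $h_i^0$ with $\|x_i-h_i^0\|\le R_i$, namely $y_j$ for the first client $j$ on a shortest path from $0$ to $i$.
\item[(F2)] If $\rho(i,j)<R_i$, then $\|x_i-x_j\|\le\rho(i,j)$, because a shortest path from $i$ to $j$ avoids $0$.
\item[(F3)] If $x_0=0$ and $\|x_i-x_j\|\le\rho(i,j)$ for all $i,j\in V$, then $x_1,\dots,x_n$ are admissible with all $y_i=0$.
\end{itemize}

\section{Previous Work}
The main result of \cite{LW} is the following. Its first term is the bound of \cite{MST}.

\begin{theorem}[Liang and Wu \cite{LW}]\label{old}
Let $n\ge2$, $\log k=\lceil\log_2(2+\sqrt{12\ln n})\rceil$ and $2\log k\le r\le d$. Then
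\[
\cE^*(r)\le(79\log k+26)\sum_i\frac{d\Delta_i^2}{n^2r}+B_0\sum_i\frac{d(D_i-\Delta_i^2)}{n^2r}.
\]
Here $D_i\ge0$ depends on the chain of Client $i$. The coefficient $B_0$ is $(\log k)/8$ if the second sum is negative, and $79\log k+26$ otherwise.
\end{theorem}

Since $\log k\ge3$, this theorem requires $r\ge6$, and its right side is at least $260\sum_id\Delta_i^2/(n^2r)$.

Like \cite{DGMAA,MST,LW}, we build on the modulo quantizer. We use it with a dither and with modulus $8$. The three-bit \emph{symbol} of $x$ with direction $g\in\R^d$ and step $\epsilon>0$ is
\[
\lfloor\ip gx/\epsilon+U\rfloor \bmod 8,
\]
where $U$ is shared and uniform on $[0,1)$. For $h\in\R^d$, let
\[
J(h)=\lfloor\ip gx/\epsilon+U\rfloor-\lfloor\ip gh/\epsilon+U\rfloor .
\]
For any $h$, the server can compute the integer $\tilde J(h)\in\{-3,\dots,4\}$ congruent to $J(h)$ modulo $8$. For fixed $g,h$ and $u=\ip g{x-h}/\epsilon$,
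\begin{equation}\label{round}
J(h)\in\{\lfloor u\rfloor,\lceil u\rceil\},\qquad \E J(h)=u .
\end{equation}
A \emph{random direction} is a shared uniform $g\in\{\pm1\}^d$. It satisfies $\E[\ip gwg]=w$, $\E\ip gw^2=\|w\|^2$ and $\E\ip gw^4\le3\|w\|^4$. Different symbols always use independent randomness.

\section{New Protocol and New Bounds}
\subsection{The Resolution of a Client}\label{defs}
The definitions below depend on a real parameter $K>0$. It will be of order $d/r$, the number of clients that together send $d$ bits.

For $i\in V$, the \emph{core radius} $a_i$ is the least $s\ge0$ such that $B(i,s)$ contains the vertex $0$ or at least $K$ clients. Then
\begin{equation}\label{alip}
a_0=0,\qquad a_i\le R_i,\qquad |a_i-a_j|\le\rho(i,j).
\end{equation}

A \emph{scale} is an integer power of $4$. The graph of scale $t$ has vertex set $\{i\in V:a_i\le t\}$, and joins vertices at distance at most $t$. This is the robust single linkage construction of \cite{CD}, with a root added. A \emph{cluster} is a pair $v=(A_v,t_v)$, where $A_v$ is a connected component of the graph of scale $t_v$ such that
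\[
0\notin A_v,\qquad \min_{i\in A_v}a_i\le t_v/4 .
\]
Note that $t_v<R_i$ for all $i\in A_v$. Write $w\preceq v$ if $A_w\subseteq A_v$ and $t_w\le t_v$. The graphs grow with $t$, so
\begin{equation}\label{lam}
t_w\le t_v\ \text{ and }\ A_w\cap A_v\ne\emptyset\quad\Longrightarrow\quad w\preceq v .
\end{equation}

A cluster $v$ is \emph{overloaded} at the scale $s$ if
\begin{equation}\label{over}
\#\{w\preceq v:t_w\ge s\}>|A_v|/K .
\end{equation}
Informally, each cluster takes about $d$ bits to describe, and \eqref{over} says that $A_v$ violates a constraint of Slepian--Wolf type \cite{SW}. Let $\lambda_i$ be the largest scale at which some cluster containing $i$ is overloaded, or $0$ if there is none. The \emph{resolution} of Client $i$ is
\[
\sigma_i=\max\{a_i,\lambda_i\}\le R_i .
\]
Finally, for $b\in[0,\infty)^n$ put
\[
\cN_K(b)=\min_{S\subseteq[n]}\Big\{\Big(\sum_{i\in S}b_i\Big)^2+K\sum_{i\notin S}b_i^2\Big\},
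\]
and define
\begin{equation}\label{psi}
\Psi(K)=\cN_{1+K}(\sigma)/n^2 .
\end{equation}

\subsection{New Protocol}
Each client sends at most $2q$ symbols, where $q=\lfloor r/6\rfloor\ge r/11$. Up to $q$ of them go into shared blocks, from which the server builds better side information. The other $q$ correct the remaining error in the client's own vector. The idea of building side information from part of the messages appears in \cite{MJT}.

\subsubsection{Decoder for given blocks}
A \emph{block of width $\delta$} consists of $Q=(1+C_0)d$ symbols, which may come from different clients. Here $C_0$ is an absolute integer constant fixed in Appendix \ref{pdec}. The block has
\begin{itemize}
\item $d$ \emph{coordinate symbols} with step $6\delta$, one for each standard basis direction;
\item $C_0d$ \emph{projection symbols} with step $512\delta$ and random directions.
\end{itemize}
Periodic quantizers can be decoded from coarse to fine scales \cite{Bou}. We make two such passes. The first never fails but loses a factor $\sqrt d$. The second recovers this factor and visits only $O(\log d)$ scales.

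\smallskip\noindent\emph{Algorithm 1.} The input is a vector $h^0$ and one block of each width $\delta_\ell=4^{-\ell}\delta_0$, $\ell=0,\dots,L$.
\begin{enumerate}
\item Set $f=h^0$. For $\ell=0,\dots,L$ and $k\in[d]$, use the $k$-th coordinate symbol of block $\ell$, with $\epsilon=6\delta_\ell$, to set
\[
f(k)\leftarrow\epsilon\big(\lfloor f(k)/\epsilon+U\rfloor+\tilde J(f)-U+\tfrac12\big).
\]
\item Let $\ell_0=\max\{0,L-\lceil\log_4\sqrt d\rceil\}$. Set $h=h^0$ if $\ell_0=0$, and $h=f$ otherwise. For $\ell=\ell_0,\dots,L$, sum over the projection symbols $b$ of block $\ell$ to set
\begin{equation}\label{upd}
h\leftarrow h+\frac{512\delta_\ell}{C_0d}\sum_b\tilde J_b(h)g_b .
\end{equation}
\item Output the projection of $h$ onto the Euclidean ball with center $f$ and radius $4\sqrt d\,\delta_L$.
\end{enumerate}

\subsubsection{Correction symbols}
Clients that share blocks have correlated errors, so we use a correction that is unbiased for every value of the side information. It samples one term of a telescoping series, as in \cite{RG}. Miao \cite{Miao} uses multiscale periodic functions around a center known only to the decoder for one-bit statistical mean estimation; see also \cite{LS}.

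Let $T$ be the $4$-periodic function with $T(u)=u$ on $[-1,1]$ and $T(u)=2-u$ on $[1,3]$. Let $F(u)=2T(u/2)-T(u)$. A \emph{correction symbol with parameter $\epsilon$} has a random direction $g$ and a shared random step. Given $h$, the server decodes it to a vector $Y(h)$ as follows.
\begin{itemize}
\item With probability $1/2$, the step is $\epsilon$ and $Y(h)=2\epsilon T(\tilde J(h))g$.
\item With probability $2^{-k-2}$, for $k=0,1,\dots$, the step is $2^k\epsilon$ and $Y(h)=4^{k+1}\epsilon F(\tilde J(h))g$.
\end{itemize}

\subsubsection{Selection of blocks}
Let $\kappa=33(1+C_0)$, and apply Section \ref{defs} with $K=\kappa d/r$. Then $K\ge3Q/q$. A \emph{request} is a pair $(A,t)$ of a set of clients and a scale. Step 2 below uses a density net \cite{CDG} and the farthest-first order \cite{Gon}.

\smallskip\noindent\emph{Algorithm 2.}
\begin{enumerate}
\item Make the request $(A_v,t_v)$ for every cluster $v$ that contains a client $i$ with $\lambda_i<t_v$.
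\item Scan the clients with $a_i<R_i$ in nondecreasing order of $a_i$. Keep $i$ if $B_i=B(i,a_i)$ is disjoint from the balls already kept. Reorder the set $Z$ of kept clients so that each is, among those remaining, farthest from the set of its predecessors. Let $\tau_z$ be this distance, with $\tau_z=\infty$ for the first. Make the request $(B_z,t)$ for every $z\in Z$ and every scale $t$ with $t<\tau_z\le16t$.
\item For each request $(A,t)$, form a block of width $20t$ whose senders lie in $A$. Choose the senders by bipartite matching, so that each client supplies at most $q$ symbols in total.
\end{enumerate}

\subsubsection{The estimator}
Let $\mathcal T_i$ be the set of scales $t$ with $4\sigma_i\le t<R_i/20$. For each $t\in\mathcal T_i$, the server takes a block of width $20t$ whose senders lie in $B(i,20t)$. It runs Algorithm 1 on these blocks and $h_i^0$, and calls the output $h_i$. If $\mathcal T_i$ is empty, it sets $h_i=h_i^0$.

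Let $S$ attain the minimum in \eqref{psi} and contain all $i$ with $\sigma_i=0$. Each Client $i\notin S$ sends $q$ correction symbols with parameter $2s_i$, where $s_i=2560\sigma_i$. The server outputs
\begin{equation}\label{est}
\hat{\bar x}=\frac1n\sum_{i=1}^nh_i+\frac1{nq}\sum_{i\notin S}\sum_{b=1}^qY_{i,b}(h_i).
\end{equation}
The blocks and $S$ are chosen once, from the distance bounds alone. After that, each client uses $O(rd)$ arithmetic operations and the server uses $O(n^2rd)$.

\subsection{New Bounds on the MSE}
The first three lemmas analyze the parts of the protocol. All lemmas are proved in the Appendix.

\begin{lemma}\label{dec}
Suppose $\|x-h^0\|\le16\delta_0$ and, for each $\ell$, every sender in block $\ell$ holds a vector within distance $\delta_\ell$ of $x$. Then the output $h$ of Algorithm 1 satisfies $\E\|x-h\|^3\le(8\delta_L)^3$.
\end{lemma}

\begin{lemma}\label{cor}
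For all fixed $x,h\in\R^d$, a correction symbol of $x$ with parameter $\epsilon$ satisfies $\E Y(h)=x-h$ and
\[
\E\|Y(h)\|^2\le d\big(2\epsilon^2+32\|x-h\|^3/\epsilon\big).
\]
\end{lemma}

\begin{lemma}\label{sel}
Algorithm 2 makes finitely many requests, and the matching in its last step exists. For every $i\in[n]$ and $t\in\mathcal T_i$, it makes a request $(A,t)$ with $A\subseteq B(i,20t)$.
\end{lemma}

The next two lemmas show that both parts of the resolution are unavoidable. Let $\Lambda(K)$ be the largest size, over $i\in[n]$, of a subset of $B(i,a_i/2)$ whose pairwise distances exceed $a_i/16$. By the definition of $a_i$, we have $1\le\Lambda(K)\le\max\{1,K\}$. Put
\begin{equation}\label{beta}
\beta=1+\ln\Lambda\Big(\frac d{4r}\Big)\le1+\ln\max\Big\{1,\frac d{4r}\Big\}.
\end{equation}

\begin{lemma}\label{lowtree}
For $K=d/(4r)$, we have $n^2\cE^*(r)\ge\frac{1+K}{240}\sum_i\lambda_i^2$.
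\end{lemma}

\begin{lemma}\label{lowcore}
For $K=d/(4r)$, we have $n^2\cE^*(r)\ge c\,\cN_K(a)/\beta^2$.
\end{lemma}

\begin{theorem}\label{main}
For all $n,d\ge1$, all $r\ge6$ and all distance bounds in \eqref{adm},
\begin{equation}\label{two}
\frac c{\beta^2}\,\Psi\Big(\frac d{4r}\Big)\ \le\ \cE^*(r)\ \le\ C\,\Psi\Big(\frac{\kappa d}r\Big).
\end{equation}
The estimator \eqref{est} attains the upper bound. In particular, with $4\kappa r$ bits per client, its MSE is at most $C\beta^2\cE^*(r)$.
\end{theorem}

\begin{corollary}\label{ex}
Let $6\le r<d/4$ and $m=nr/d\ge1$.

(a) If all $\Delta_i=\Delta>0$ and all $\Delta_{ij}=\delta\le\Delta$, then
\[
c\Big(\frac{\delta^2}m+\Delta^2e^{-Cm}\Big)\le\cE^*(r)\le C\Big(\frac{\delta^2}m+\Delta^2e^{-cm}\Big).
\]

(b) Let the clients be the $n=k^p$ points of $\{1/k,2/k,\dots,1\}^p$. If all $\Delta_i=1$ and $\Delta_{ij}$ is the $\ell_\infty$ distance, then
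\[
cp^{-2}m^{-1-2/p}\le\cE^*(r)\le Cm^{-1-2/p}.
\]
\end{corollary}

In these two cases, the bound of Theorem \ref{old} has order at least $\Delta^2(\log\log n)/m$ and $(\log\log n)/m$, respectively. The rate in (b) is Bakhvalov's rate \cite{Bak} for randomized integration of Lipschitz functions from $m$ exact samples.

\begin{remark}
By \eqref{beta}, $\beta=O(1)$ when $r=\Omega(d)$. If every ball of $\rho$ is covered by $2^p$ balls of half its radius, then $\Lambda\le2^{4p}$. Thus $\beta=O(1+p)$ for all $r$.
\end{remark}

\begin{remark}
We have not optimized $\kappa$ and $C$, and they are large. One can always omit the blocks and send $\lfloor r/3\rfloor\ge r/4$ correction symbols with parameter $2R_i$, decoded from $h_i^0$. (Clients with $R_i=0$ send nothing.) Lemma \ref{cor} then gives MSE at most $96\sum_idR_i^2/(n^2r)$. The better of the two choices therefore improves Theorem \ref{old} on its whole range, constants included.
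\end{remark}

\begin{remark}\label{gap}
The factor $\beta^2$ cannot be removed from \eqref{two}. Appendix \ref{pgap} gives expander metrics with $d/r\to\infty$ and $\cE^*(r)\le C\Psi(d/(4r))/\ln^2(d/r)$.
\end{remark}

\section{Proof of Theorem \ref{main}}
\emph{Upper bound.} Let $K=\kappa d/r$. By Lemma \ref{sel}, the protocol is well defined and each $\mathcal T_i$ is finite. In particular, $\sigma_i=0$ forces $R_i=0$. We claim that
\begin{equation}\label{third}
\E\|x_i-h_i\|^3\le s_i^3 .
\end{equation}
If $\mathcal T_i$ is empty, then $R_i\le320\sigma_i$, and (F1) gives \eqref{third}. Otherwise the largest width used for Client $i$ satisfies $R_i\le4\delta_0$, and the smallest satisfies $\delta_L\le320\sigma_i$. By (F2), the senders in the block of width $20t<R_i$ hold vectors within $20t$ of $x_i$. So Lemma \ref{dec} gives \eqref{third}.

Condition on the randomness of all blocks, which fixes the $h_i$. By Lemma \ref{cor}, the vectors $Y_{i,b}(h_i)-(x_i-h_i)$ are then independent with mean zero. Hence
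\begin{align*}
n^2\E\|\hat{\bar x}-\bar x\|^2
&\le\E\Big\|\sum_{i\in S}(h_i-x_i)\Big\|^2\\
&\quad+\frac dq\sum_{i\notin S}\Big(8s_i^2+\frac{16\E\|x_i-h_i\|^3}{s_i}\Big)\\
&\le\Big(\sum_{i\in S}s_i\Big)^2+\frac{24d}q\sum_{i\notin S}s_i^2,
\end{align*}
where the last step uses \eqref{third} and Minkowski's inequality. Since $24d/q\le8K$, this is at most $Cn^2\Psi(K)$.

\emph{Lower bound.} Let $K=d/(4r)$, and let $S$ attain $\cN_{1+K}(a)$. Using the set $\{i\in S:a_i\ge\lambda_i\}$ in $\cN_{1+K}(\sigma)$ gives
\[
n^2\Psi(K)\le\cN_{1+K}(a)+(1+K)\sum_i\lambda_i^2 .
\]
If $K\le1$, all $a_i$ vanish. If $K>1$, then $\cN_{1+K}(a)\le2\cN_K(a)$. Lemmas \ref{lowtree} and \ref{lowcore} now give $\Psi(K)\le C\beta^2\cE^*(r)$.

The last assertion follows by applying the upper bound with $4\kappa r$ in place of $r$. \hfill$\square$

\section{Conclusion}
The value of pairwise distance bounds is governed by two quantities: how far a client must look to find about $d/r$ helpers, and the scale at which its clusters run out of bits. They determine the minimax MSE up to a constant factor in the bit budget and a factor $O(\beta^2)$ in the error. Determining the error up to a constant factor for all metrics when $r\ll d$ remains open. By Remark \ref{gap}, this will require a quantity other than $\Psi$.

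\appendix
\subsection{Proof of Lemma \ref{dec}}\label{pdec}
\emph{First pass.} Suppose $\|x-f\|_\infty\le16\delta_\ell$ before block $\ell$ is used, as holds for $\ell=0$. If Client $j$ sends the $k$-th coordinate symbol, then $|x_j(k)-f(k)|\le17\delta_\ell<3\epsilon$. By \eqref{round}, $\tilde J(f)=J(f)$. The new $f(k)$ is therefore within $\epsilon/2=3\delta_\ell$ of $x_j(k)$, and so within $4\delta_\ell$ of $x(k)$. By induction, the pass always ends with
\begin{equation}\label{safe}
\|x-f\|\le4\sqrt d\,\delta_L .
\end{equation}

\emph{Second pass.} By the hypothesis or by \eqref{safe}, this pass starts with $\|x-h\|\le16\delta_{\ell_0}$. Consider one update \eqref{upd}, with $\delta=\delta_\ell$, $\epsilon=512\delta$ and result $h'$. Condition on all earlier steps, and suppose $\|x-h\|\le16\delta$.

For a symbol sent by Client $j$, put $w=x_j-h$ and $u=\ip gw/\epsilon$. Then $\|w\|\le17\delta$ and $\E[\epsilon Jg]=w$. If $|u|\le3$, then $\tilde J=J$. Otherwise $|J-\tilde J|\le|u|+5\le u^2$. For each unit vector $e$, the Cauchy--Schwarz inequality gives
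\[
\big|\E[\epsilon(J-\tilde J)\ip eg]\big|\le\epsilon\sqrt{\E u^4}\le\frac{\sqrt3\,(17\delta)^2}{512\delta}\le\delta .
\]
Thus $\E h'$ is within $\delta$ of an average of the senders' vectors, and $\|\E h'-x\|\le2\delta$.

The variables $\tilde J_b\ip e{g_b}$ are independent and bounded in absolute value by $4|\ip e{g_b}|$, so their sub-Gaussian norms are at most an absolute constant. Hoeffding's inequality for sub-Gaussian variables \cite[Sec.~2.6]{Ver} gives
\[
P\big(|\ip e{h'-\E h'}|>\delta\big)\le2e^{-cC_0d}.
\]
Take a union bound over a $\frac12$-net of the unit sphere with at most $5^d$ points. For a large enough absolute $C_0$, we get $\|h'-\E h'\|\le2\delta$ with probability at least $1-e^{-d}$. In that case $\|x-h'\|\le4\delta$, which is the hypothesis for the next update.

There are at most $d$ updates, so the pass ends with $\|x-h\|\le4\delta_L$ with probability at least $1-de^{-d}$. By \eqref{safe}, the final projection does not increase the error and leaves it at most $8\sqrt d\,\delta_L$. Since $d^{5/2}e^{-d}<0.82$,
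\[
\E\|x-h\|^3\le(64+512d^{5/2}e^{-d})\delta_L^3\le(8\delta_L)^3 .
\]

\subsection{Proof of Lemma \ref{cor}}
Fix $g$ and let $u=\ip g{x-h}/\epsilon$. Both $T$ and $F$ are $8$-periodic and affine between consecutive integers. By \eqref{round},
\begin{align*}
\E[Y(h)\mid g]&=\epsilon\Big(T(u)+\sum_{k\ge0}2^kF(u/2^k)\Big)g\\
&=\epsilon\lim_{k\to\infty}2^kT(u/2^k)\,g=\ip g{x-h}g .
\end{align*}
Also $|T|\le1$, and the values of $F$ at $0,\dots,7$ are $0,0,2,2,0,-2,-2,0$. Branch $k$ therefore outputs zero if $|u|\le2^k$. Hence
\begin{align*}
\E[\|Y(h)\|^2\mid g]&\le d\epsilon^2\Big(2+16\sum_{k\ge0:\,2^k<|u|}8^k\Big)\\
&\le d\epsilon^2\big(2+\tfrac{128}7|u|^3\big).
\end{align*}
Now average over $g$. The Cauchy--Schwarz inequality gives $\E|\ip gw|^3\le\sqrt3\|w\|^3$, and $128\sqrt3/7<32$.

\subsection{Proof of Lemma \ref{sel}}
\emph{The matching.} Take a finite family of requests, and let $\Gamma$ be the union of their client sets.

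Among its requests from step 1, let $v$ be maximal under $\preceq$, and let $w\preceq v$ be one of smallest scale. Some $i\in A_w\subseteq A_v$ has $\lambda_i<t_w$, so $v$ is not overloaded at $t_w$. Hence at most $|A_v|/K$ of these requests lie below $v$, counting $v$ itself. The maximal requests have disjoint client sets by \eqref{lam}. So the family has at most $|\Gamma|/K$ requests from step 1.

The balls $B_z$ are disjoint and avoid $0$. Each contains at least $K$ clients and gives at most two requests. So the family has at most $2|\Gamma|/K$ requests from step 2.

It follows that there are at most $3n/K$ requests in all, and that every family needs at most $3Q|\Gamma|/K\le q|\Gamma|$ symbols. Hall's theorem, applied to $Q$ copies of each request and $q$ copies of each client, gives the matching.

\emph{The nearby request.} Let $t\in\mathcal T_i$, so that $a_i,\lambda_i\le t/4$ and $R_i>20t$. Let $A$ be the component of $i$ in the graph of scale $t$. If $A\subseteq B(i,5t)$, then $(A,t)$ is a cluster and step 1 requests it.

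Otherwise, a path in $A$ leaves $B(i,5t)$, so some $j\in A$ has $5t<\rho(i,j)\le6t$. This $j$ is a client with $a_j\le t<R_j$. By the scan, each client $l$ with $a_l<R_l$ is within $2a_l$ of $Z$. The numbers $\tau_z$ are nonincreasing in the farthest-first order, so each point of $Z$ is within $t$ of $Z_t=\{z:\tau_z>t\}$. Thus there are $z,z'\in Z_t$ with
\[
\rho(i,z)\le1.5t,\qquad\rho(j,z')\le3t .
\]
Then $0<\rho(z,z')\le10.5t$, and both points lie in $B(i,9t)$. The later of the two, say $z''$, has $t<\tau_{z''}\le10.5t$, so step 2 requests $(B_{z''},t)$. By \eqref{alip}, $a_{z''}\le9.25t$. Hence $B_{z''}\subseteq B(i,20t)$.

\subsection{Proof of Lemma \ref{lowtree}}\label{ptree}
In both lower bounds we draw an admissible input at random, with all $y_i=0$. By averaging over the shared randomness, it suffices to treat deterministic encoders. The best estimate is then the conditional mean given $M=(M_1,\dots,M_n)$.

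A \emph{sign vector} is a uniform element of $\{\pm d^{-1/2}\}^d$. Suppose the sign vectors $\xi_1,\dots,\xi_l$ and a random variable $\zeta$ are mutually independent. For any finite-valued $M'$, with information in nats,
\begin{equation}\label{pin}
\sum_k\E\big\|\E[\xi_k\mid M',\zeta]\big\|^2\le\frac2d\,I(\xi_1,\dots,\xi_l;M'\mid\zeta).
\end{equation}
Indeed, Pinsker's inequality gives $\E(\E[\chi\mid M',\zeta])^2\le2I(\chi;M',\zeta)$ for a uniform sign $\chi$. Summing over the $ld$ independent signs gives \eqref{pin}.

\emph{The input.} We may assume that some $\lambda_i$ is positive. Let $s_0$ be the least positive one, and keep only the finitely many clusters of scale at least $s_0$. Give them independent sign vectors $\xi_v$. Put $\phi_t(a)=\min\{t,2(t-a)_+\}$ and
\[
z_i=\sum_{v:\,i\in A_v}\phi_{t_v}(a_i)\xi_v,\qquad x_i=z_i/5\qquad(i\in V).
\]
Fix $i,j\in V$. The scales $t<\rho(i,j)$ contribute at most $\sum2t\le\frac83\rho(i,j)$ to $\|z_i-z_j\|$. Now let $t\ge\rho(i,j)$. Either $i$ and $j$ lie in one component at scale $t$, or one of $\phi_t(a_i),\phi_t(a_j)$ vanishes. In both cases, scale $t$ contributes at most $|\phi_t(a_i)-\phi_t(a_j)|$. The function $\phi_t$ has slope $-2$ on $[t/2,t]$ and slope $0$ elsewhere, and these intervals are disjoint. So these scales contribute at most $2|a_i-a_j|\le2\rho(i,j)$ in total. By (F3), the input is admissible.

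\emph{The weights.} We have $5n\bar x=X:=\sum_vW_v\xi_v$, where $W_v=\sum_{i\in A_v}\phi_{t_v}(a_i)$. We claim that
\begin{equation}\label{wts}
W_v\ge\max\{1,K\}\,t_v,\qquad\sum_{w\preceq v,\,w\ne v}W_w\le W_v/3 .
\end{equation}
Take $i\in A_v$ with $a_i\le t_v/4$. The ball $B(i,a_i)$ avoids $0$, so it has at least $\max\{1,K\}$ clients. They lie in $A_v$ and have core radius at most $t_v/2$, which proves the first claim. A client in a cluster strictly below $v$ has core radius at most $t_v/4$. It contributes $t_v$ to $W_v$, and at most $t_v/4+t_v/16+\dots=t_v/3$ to the sum. This proves the second claim.

\emph{Decomposition of the error.} Let $\xi_{>t}$ be the collection of sign vectors of scale greater than $t$. Let $\cG_t$ be the $\sigma$-field generated by $M$ and $\xi_{>t}$, and put
\[
\eta_v=\E\|\xi_v-\E[\xi_v\mid\cG_{t_v}]\|^2=1-\E\|\E[\xi_v\mid\cG_{t_v}]\|^2 .
\]
Fix $t$. Divide the sign vectors of scale at most $t$ into the families $\Xi_v=(\xi_w)_{w\preceq v}$ with $t_v=t$, and one remaining family. Given $\xi_{>t}$, \eqref{lam} shows that the messages $M_{A_v}$ depend only on $\Xi_v$, and that all other messages depend only on the remaining family. The families are therefore independent given $\cG_t$. Moreover, the conditional law of $\Xi_v$ depends only on $\xi_{>t}$ and $M_{A_v}$.

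It follows that $\E[X\mid\cG_{t/4}]$ is a $\cG_t$-measurable vector plus the sum of the conditionally independent vectors
\[
X_v=\E\Big[\sum_{w\preceq v}W_w\xi_w\ \Big|\ \cG_t,\xi_v\Big],\qquad t_v=t .
\]
By \eqref{wts}, $\|X_v-W_v\xi_v\|_\infty\le W_v/(3\sqrt d)$. Let $(X_v',\xi_v')$ be an independent copy of $(X_v,\xi_v)$ given $\cG_t$. In each coordinate $k$,
\[
|X_v(k)-X_v'(k)|\ge\tfrac23W_v|\xi_v(k)-\xi_v'(k)| .
\]
Squaring and summing gives $\E\|X_v-\E[X_v\mid\cG_t]\|^2\ge\frac49W_v^2\eta_v$. As $t$ decreases, $\E[X\mid\cG_t]$ is a martingale running from $\E[X\mid M]$ to $X$. Its increments are orthogonal, so
\begin{equation}\label{mart}
\E\|X-\E[X\mid M]\|^2\ge\tfrac49\max\{1,K\}^2\sum_vt_v^2\eta_v .
\end{equation}

\emph{Counting bits.} Let $v$ be overloaded at $s\ge s_0$. For each scale $t\ge s$, apply \eqref{pin} to the $\xi_w$ with $w\preceq v$ and $t_w=t$, taking $M'=M_{A_v}$ and $\zeta=\xi_{>t}$. By the chain rule, the information terms sum to at most $H(M_{A_v})\le r|A_v|\ln2$. Hence
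\[
\sum_{w\preceq v,\,t_w\ge s}(1-\eta_w)\le\frac{2r|A_v|\ln2}d\le\frac{|A_v|}{2K}.
\]
By \eqref{over}, the sum of these $\eta_w$ is at least $|A_v|/(2K)$. The maximal clusters overloaded at $s$ partition $\{i:\lambda_i\ge s\}$, so
\[
\sum_{w:\,t_w\ge s}\eta_w\ge\frac{\#\{i:\lambda_i\ge s\}}{2K}.
\]
Multiply by $s^2$ and sum over the scales $s\ge s_0$ to obtain
\[
\frac{16}{15}\sum_wt_w^2\eta_w\ge\frac1{2K}\sum_i\lambda_i^2 .
\]
The lemma follows from \eqref{mart}, since $X=5n\bar x$ and $\max\{1,K\}^2/K\ge(1+K)/2$.

\subsection{Proof of Lemma \ref{lowcore}}
Let $P=\{i:a_i>0\}$. We may assume $P\ne\emptyset$, which forces $K>1$.

\emph{Dual weights.} Let $\theta_i=\min\{1,a_i/\mu\}$. Here $\mu=\min_{i\in P}a_i$ if $|P|\le K$, and otherwise $\mu$ is chosen so that $\sum_i\theta_i^2=K$. With $\omega=\sum_ia_i\theta_i$, we have
\begin{equation}\label{dual}
\sum_i\theta_i^2\le K,\qquad\omega^2\ge\cN_K(a).
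\end{equation}
In the first case, take $S=P$ in $\cN_K(a)$. In the second, take $S=\{i:a_i\ge\mu\}$. Since $\omega\ge\mu\sum_i\theta_i^2=\mu K$,
\[
\omega^2=\omega\sum_{i\in S}a_i+\frac\omega\mu\sum_{i\notin S}a_i^2\ge\Big(\sum_{i\in S}a_i\Big)^2+K\sum_{i\notin S}a_i^2 .
\]

\emph{A partition into small cells.} We adapt the random partition of \cite{CKR} to variable radii. Scan $P$ in any order, and declare $j$ a \emph{center} unless an earlier center $z$ has $\rho(j,z)\le a_z/8$. Draw $\gamma$ uniformly from $[1/8,1/4]$, and independently order the centers uniformly at random. Assign $j\in P$ to the cell of the first center $z$ whose ball $B(z,\gamma a_z)$ contains it. Each cell has fewer than $K$ clients. By \eqref{alip}, the $a_j$ within a cell differ by a factor of at most $2$, and so do the $\theta_j$.

Fix $i\in P$, and let $\varepsilon=1/(64\beta)$ and $B=B(i,\varepsilon a_i)\subseteq P$. If the ball of $z$ meets $B$, then $\rho(i,z)\le(a_i+\rho(i,z))/4+\varepsilon a_i$, so $z\in B(i,a_i/2)$. The centers in $B(i,a_i/2)$ have $a_z\ge a_i/2$, so their mutual distances exceed $a_i/16$. There are thus at most $\Lambda(K)$ of them. List them in nondecreasing order of $u_z=\rho(z,B)/a_z$.

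The ball of $z$ meets $B$ exactly when $\gamma\ge u_z$, and it contains $B$ when $\gamma\ge u_z+4\varepsilon$. The set $B$ is split only if the first ball to meet it fails to contain it. For this to be the ball of the $k$-th listed center $z$, we need $u_z\le\gamma<u_z+4\varepsilon$, and $z$ must come first in the random order among the first $k$ listed. This has probability at most $32\varepsilon/k$. So $B$ is split with probability at most $32\varepsilon\beta=1/2$.

For $i\in P$, let $b_i$ be the distance from $i$ to the complement of its cell in $V$. Then $\E b_i\ge a_i/(128\beta)$. We can therefore fix a partition with
\begin{equation}\label{pad}
\sum_{i\in P}b_i\theta_i\ge\frac{\omega}{128\beta}.
\end{equation}

\emph{Merging cells.} Sort the nonempty cells in nonincreasing order of their largest $\theta_i$. Merge consecutive cells into groups $G_1,G_2,\dots$, closing a group once it has at least $K$ clients. Every group has fewer than $2K$ clients. Let $\vartheta_k=\max_{i\in G_k}\theta_i$. Each $i\in G_k$ has $\theta_i\ge\vartheta_{k+1}/2$, so
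\begin{equation}\label{five}
\sum_k\vartheta_k^2\le1+\frac4K\sum_i\theta_i^2\le5 .
\end{equation}

\emph{The input.} Take independent sign vectors $\xi_k$. Set $x_i=b_i\xi_k/2$ for $i\in G_k$, and set $b_i=0$, $x_i=0$ for $i\in V\setminus P$. If $i,j$ share a cell, then $|b_i-b_j|\le\rho(i,j)$. Otherwise $b_i,b_j\le\rho(i,j)$. By (F3), the input is admissible.

The messages of $G_k$ depend only on $\xi_k$, so the $\xi_k$ are independent given $M$. Each group sends fewer than $2Kr=d/2$ bits. By \eqref{pin}, $\E\|\xi_k-\E[\xi_k\mid M]\|^2\ge1-\ln2>0.3$. Therefore
\[
4n^2\cE^*(r)\ge0.3\sum_k\Big(\sum_{i\in G_k}b_i\Big)^2\ge\frac{0.3}5\Big(\sum_{i\in P}b_i\theta_i\Big)^2,
\]
where the last step uses \eqref{five} and the Cauchy--Schwarz inequality. Now apply \eqref{pad} and \eqref{dual}.

\subsection{Proof of Corollary \ref{ex}}
We evaluate $\Psi(K)$ for $1<K\le n$. This range contains $d/(4r)$. It also contains $\kappa d/r$ unless $m<\kappa$, and in that case the estimate $\frac1n\sum_iy_i$ already gives the upper bounds. In this range, if all $\sigma_i$ are within an absolute constant factor of a number $\alpha$, then $\Psi(K)=\Theta(\alpha^2K/n)$.

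(a) Here $a_i=\delta$ and $\Lambda=1$. The clusters are the pairs $([n],t)$ with $4\delta\le t<\Delta$. Let $t_1$ be the largest scale below $\Delta$, and let $s=4^{-\lfloor n/K\rfloor}t_1$. Then $\lambda_i=s$ if $s\ge4\delta$, and $\lambda_i=0$ otherwise. So $\sigma_i=\Theta(\delta+\Delta4^{-n/K})$. Apply Theorem \ref{main} with $n/K=\Theta(m)$, absorbing the factor $1/m$ in the second term into the exponential.

(b) Let $\alpha=(K/n)^{1/p}$. A ball of radius $j/k<1$ around a client has between $(j+1)^p$ and $(2j+1)^p$ clients, so $\alpha/3\le a_i\le\alpha$. A cluster of scale $t\ge\alpha$ must have client set $[n]$ and $t<1$. Hence $\lambda_i\le\max\{\alpha,4^{-n/K}\}=\alpha$, and $\Psi(K)=\Theta((K/n)^{1+2/p})$. Dividing a cube into $16^p$ subcubes gives $\Lambda\le16^p$. Now apply Theorem \ref{main}.

\subsection{Proof of Remark \ref{gap}}\label{pgap}
Take $3$-regular graphs on $n\to\infty$ vertices with spectral gap bounded below. Let $\Delta_{ij}$ be the graph distance, and let each $\Delta_i$ be the diameter $\Delta=\Theta(\log n)$. Take $r=6$ and $d=\lceil\sqrt n\rceil$. For $K=d/(4r)$, the degree bound gives $a_i\ge c\log n$. Hence $\Psi(K)\ge c(d/n)\log^2n$.

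For an admissible input, put $\varphi_i=\|x_i-\bar x\|$. The Poincar\'e inequality of the graph gives $\frac1n\sum_i\varphi_i^2\le C$. Along an edge, $|\varphi_i^2-\varphi_j^2|\le2\varphi_i+1$, so a second application gives $\frac1n\sum_i\varphi_i^4\le C$.

Let each client send two correction symbols, with parameters $2\Delta$ and $1$. The server averages the vectors $y_i+Y_{i,1}(y_i)$ and projects the result onto the ball of radius $\Delta$ around $\frac1n\sum_iy_i$, which contains $\bar x$. By Lemma \ref{cor}, the resulting vector $h$ satisfies
\[
\E\|h-\bar x\|^3\le2\Delta\cdot24\Delta^2d/n\le C .
\]
The server then outputs $h+\frac1n\sum_iY_{i,2}(h)$. By Lemma \ref{cor}, the MSE is at most
\[
\frac d{n^2}\sum_i\big(2+32\E\|x_i-h\|^3\big)\le\frac{Cd}n\le\frac{C\,\Psi(K)}{\ln^2(d/r)} .
\]

\end{document}
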